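\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Detect}{\mathrm{Detect}}
\newcommand{\Refine}{\mathrm{Refine}}
\newcommand{\Err}{\mathrm{Err}}

\title{A Linearly Convergent Semismooth Newton based Augmented Lagrangian Method for Image Restoration without Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For isotropic total variation restoration, the semismooth Newton based augmented Lagrangian method is known to converge linearly if the data term is strongly convex and a strictly complementary multiplier exists. We give a variant that needs neither hypothesis. It carries out facial reduction using only proximal augmented Lagrangian steps. For every linear forward operator, every datum and every fixed penalty, it computes both the image and the multiplier to accuracy $\eps$ with $O(\log(1/\eps))$ Newton steps in total, and the Newton matrices are uniformly well conditioned. With growing penalties, $O(\log\log(1/\eps))$ Newton steps suffice. A $2\times2$ image shows that the unmodified method can be sublinear.
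\end{abstract}

\section{Introduction}

The augmented Lagrangian method (ALM) is the proximal point algorithm for the dual problem, and its proximal version is the same algorithm for the primal-dual optimality system \cite{Roc1,Roc2}. If the relevant monotone operator is metrically subregular with modulus $\kappa$, a step with penalty $\sigma$ asymptotically reduces the distance to the solution set by the factor $\kappa/\sqrt{\kappa^2+\sigma^2}$ \cite{Luque}. This estimate underlies the rate analysis of ALM with semismooth Newton inner solvers \cite{CST}.

Sun \cite{Sun} developed such methods for total variation (TV) restoration with a strongly convex quadratic data term. Anisotropic TV is polyhedral, so subregularity is automatic in that case. For isotropic TV, Theorems 3 and 5 of \cite{Sun} give subregularity of the dual problem and linear convergence of the multipliers, provided that some multiplier is strictly complementary. The rate counts outer iterations only.

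Recent linear rates for splitting methods in conic programming also rest on strict complementarity \cite{DLY,LHLGY}. Recent Newton methods for TV use a polyhedral error bound \cite{GHK} or a regularized functional \cite{BK}. Without strict complementarity, one has in general only H\"older error bounds \cite{WP,Sturm}, which give sublinear rates \cite{BLT}. Adaptive long steps give a nearly linear rate for smooth functions with fourth-order growth \cite{DDJ,DD}. Interior point methods (see \cite{GY} for TV) and cutting-plane methods converge linearly regardless of degeneracy. However, the former solve linear systems whose condition numbers need not stay bounded, and the latter use memory quadratic in the number of pixels. In the linear-memory cutting-plane method of \cite{BZJ}, the logarithm of the accuracy is raised to a power equal to the dimension.

In this paper we modify ALM so that it converges linearly on every isotropic TV problem. Theorem \ref{thm:main} improves on \cite[Theorem 5]{Sun} in three ways. First, it assumes neither strict complementarity nor any error bound for the problem, although the penalty is fixed and only a fixed number of images is stored. Second, it does not assume strong convexity, and it gives the rate for the image as well as for the multiplier. Third, it counts all Newton steps. Their total number is $O(\log(1/\eps))$ for a fixed penalty and $O(\log\log(1/\eps))$ for growing penalties.

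The difficult part is the multiplier. It may be forced onto the boundary of its disc at pixels where the image gradient vanishes and so does not reveal its direction. We show that proximal ALM, started at a suitable point, converges to an auxiliary image whose gradient reveals at least one missing direction (Lemma \ref{lem:expose}). We then show that these directions solve a problem which is always metrically subregular (Lemma \ref{lem:regular}). They can therefore be computed at a linear rate, and errors pass from one round to the next without H\"older losses.

Several ingredients are known. Facial reduction is due to Borwein and Wolkowicz \cite{BW}; see \cite{WP} for convex quadratic systems. Reading exposing vectors from the limit of a solver was proposed, for self-dual embeddings, in \cite{PFA}. Identification by slowly vanishing thresholds follows \cite{FFK,Wright}. Vanishing norms are treated as equality constraints in \cite{Overton}, and regularized Newton steps under an error bound are analyzed in \cite{LFQY}.

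Section \ref{sec:alm} sets up the model and proximal ALM. Section \ref{sec:fr} proves the two structural lemmas and states the algorithm. Section \ref{sec:conv} treats the convergence of the Newton iterations and then of the whole method. Section \ref{sec:ex} shows that a modification of ALM is necessary, and Section \ref{sec:end} discusses scope and limitations.

\section{Image Restoration and Proximal Augmented Lagrangian Methods}\label{sec:alm}

Let $\Omega$ be a finite pixel grid, $X=\mathbb{R}^\Omega$ and $Y=(\mathbb{R}^2)^\Omega$. Let $\nabla:X\to Y$ be the forward difference gradient with Neumann boundary conditions. We write $|\cdot|$ for the Euclidean norm of $\mathbb{R}^2$ and $\|\cdot\|$ for the other Euclidean and operator norms. For $S\subset\Omega$ and $\lambda\in Y$, the field $\lambda_S$ equals $\lambda$ on $S$ and zero elsewhere. The model is
\begin{equation}\label{eq:P}
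\min_{u\in X}\ \frac12\|Ku-z\|^2+\frac\mu2\|\nabla u\|^2+\alpha\sum_{i\in\Omega}|(\nabla u)_i|,\tag{P}
\end{equation}
where $\alpha>0$, $\mu\ge0$, and the matrix $K$ and the datum $z$ are arbitrary. Put $H=K^*K+\mu\nabla^*\nabla$ and $f=K^*z$. The matrix $H$ may be singular.

For radii $a\in[0,\infty]^\Omega$, let $B_a=\{\lambda\in Y:|\lambda_i|\le a_i\text{ for all }i\}$. Denote the projection onto $B_a$ by $\mP_a$ and its normal cone by $\mN_a$. The subscript $\alpha$ means that all radii equal $\alpha$. The optimality system of \eqref{eq:P} is
\begin{equation}\label{eq:kkt}
Hu-f+\nabla^*\lambda=0,\qquad \nabla u\in\mN_\alpha(\lambda).
\end{equation}
It is solvable, because the objective is finite, convex, invariant along $\ker K\cap\ker\nabla$, and coercive on the orthogonal complement. Its solutions are the saddle points of a convex-concave function. They thus form a product $\mU\times\mX$ of the primal and dual solution sets. In particular, $c^*=f-Hu$ is the same for all $u\in\mU$, and
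\begin{equation}\label{eq:X}
\mX=\{\lambda\in B_\alpha:\nabla^*\lambda=c^*\}.
\end{equation}
Indeed, let $(\bar u,\bar\lambda)$ solve \eqref{eq:kkt} and let $\lambda$ belong to the right-hand side. Then $\ip{\nabla\bar u}{\lambda}=\ip{\nabla\bar u}{\bar\lambda}$, so $\lambda$ also maximizes $\ip{\nabla\bar u}{\cdot}$ over $B_\alpha$.

In \cite{Sun}, $H$ is positive definite, so that $\mU=\{\bar u\}$. Assumption 1 of that paper reads
\begin{equation}\label{eq:SC}
\text{some }\bar\lambda\in\mX\text{ satisfies }|\bar\lambda_i|<\alpha\text{ whenever }(\nabla\bar u)_i=0.\tag{SC}
\end{equation}

We will apply proximal ALM to problems of the form
\[
\min_{v\in X}\ \frac12\ip{Qv}{v}-\ip{b}{v}+\sum_i a_i|(\nabla v)_i|,\qquad Q\in\{H,0\},
\]
where $a_i=\infty$ stands for the constraint $(\nabla v)_i=0$. The associated maximal monotone operator acts on pairs $x=(v,h)\in X\times Y$ by
\[
\mA[Q,b,a](v,h)=\bigl(Qv-b+\nabla^*h,\ -\nabla v+\mN_a(h)\bigr).
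\]
A step from $(v,h)$ with penalty $\sigma>0$ minimizes
\[
\frac12\ip{Qv'}{v'}-\ip{b}{v'}+\sum_i a_i|p_i|+\ip{h}{\nabla v'-p}+\frac\sigma2\|\nabla v'-p\|^2+\frac1{2\sigma}\|v'-v\|^2
\]
over $(v',p)$ and then adds $\sigma(\nabla v'-p)$ to $h$. Eliminating $p$ leaves a function $\Phi(v')$ with gradient
\[
G(v')=Qv'-b+\sigma^{-1}(v'-v)+\nabla^*\mP_a(h+\sigma\nabla v').
\]
The step becomes
\begin{equation}\label{eq:step}
G(v^+)=0,\qquad h^+=\mP_a(h+\sigma\nabla v^+).
\end{equation}
Equivalently, $x^+=R_bx$ with $R_b=(I+\sigma\mA[Q,b,a])^{-1}$. This map is firmly nonexpansive, so
\begin{equation}\label{eq:fejer}
\|R_bx-\bar x\|^2+\|R_bx-x\|^2\le\|x-\bar x\|^2\quad\text{for every zero $\bar x$ of }\mA[Q,b,a].
\end{equation}

Errors in $b$ and inexact solves can be treated together. Let $G$ be formed with $\tilde b$ in place of $b$. Let $v^+$ be arbitrary, and define $h^+$ as in \eqref{eq:step}. Then $x^+=R_{b'}x$ with $b'=\tilde b+G(v^+)$. Since $R_{b'}(v,h)=R_b(v+\sigma(b'-b),h)$, we get
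\begin{equation}\label{eq:perturb}
\|x^+-R_bx\|\le\sigma\bigl(\|\tilde b-b\|+\|G(v^+)\|\bigr).
\end{equation}
The problem with data $\tilde b$ need not have a solution.

The following lemma is known; see \cite{Roc1,BLT}.

\begin{lemma}\label{lem:ppa}
Suppose that $\mA[Q,b,a]$ has a zero $\bar x$, and let $x^{l+1}=R_bx^l$ with fixed $\sigma$. Then $\|x^l-x^{l-1}\|\le\|x^0-\bar x\|/\sqrt l$. Moreover, $x^l$ converges to a zero $x^\infty$, and $\|x^l-x^\infty\|=O(l^{-\gamma})$ for some $\gamma>0$.
\end{lemma}
\begin{proof}
The step lengths are nonincreasing, and by \eqref{eq:fejer} their squares sum to at most $\|x^0-\bar x\|^2$. This proves the first claim. The sequence is bounded and its cluster points are zeros, so it converges by \eqref{eq:fejer}.

We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_2$ vanishes wherever $g_1$ does, then $|g_2|^r\le C|g_1|$ for some $C$ and some integer $r$, which we may take to be at least $2$. Apply it to $\|x-R_bx\|$ and the distance to the zero set, on a ball containing the sequence. By \eqref{eq:fejer}, the distances $d_l$ of the iterates satisfy $d_{l+1}^2\le d_l^2-C^{-2}d_l^{2r}$. As long as they are positive, convexity of $t\mapsto t^{1-r}$ gives $d_{l+1}^{2-2r}\ge d_l^{2-2r}+(r-1)C^{-2}$. Hence $d_l=O(l^{-1/(2r-2)})$. Finally, \eqref{eq:fejer} implies $\|x^l-x^\infty\|\le2d_l$.
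\end{proof}

\section{Augmented Lagrangian Method with Facial Reduction}\label{sec:fr}

\subsection{Exposing the Degenerate Pixels}

Fix $\bar\lambda\in\mX$. We call $S\subset\Omega$ \emph{settled} if $\lambda_S=\bar\lambda_S$ for all $\lambda\in\mX$, and we then put $c_S=c^*-\nabla^*\bar\lambda_S$. For disjoint sets $S,T\subset\Omega$ define the radii
\[
a[S]_i=\begin{cases}0,&i\in S,\\ \alpha,&i\notin S,\end{cases}
\qquad
a[S,T]_i=\begin{cases}0,&i\in S,\\ \alpha,&i\in T,\\ \infty,&i\notin S\cup T.\end{cases}
\]
The starting point matters in the next lemma, because $v=0$ always solves the auxiliary problem and reveals nothing.

\begin{lemma}\label{lem:expose}
Let $S$ be settled. Then $\mA[0,c_S,a[S]]$ has a zero. Let $(v^\infty,h^\infty)$ be the limit of exact proximal ALM for this operator, with any fixed penalty, started at $(c_S,0)$. Put $T=\{i\notin S:(\nabla v^\infty)_i\ne0\}$.
\begin{itemize}
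\item[(i)] Every $\lambda\in\mX$ satisfies $\lambda_i=h^\infty_i=\alpha(\nabla v^\infty)_i/|(\nabla v^\infty)_i|$ for $i\in T$. In particular, $S\cup T$ is settled.
\item[(ii)] If $T=\emptyset$, then some $\lambda^\circ\in\mX$ satisfies $|\lambda^\circ_i|<\alpha$ for all $i\notin S$.
\end{itemize}
\end{lemma}
\begin{proof}
A pair $(v,h)$ is a zero if and only if $h\in B_{a[S]}$, $\nabla^*h=c_S$ and $\ip{\nabla v}{h}=\alpha\sum_{i\notin S}|(\nabla v)_i|$. By \eqref{eq:X}, the first two conditions say that $h\in\mX-\bar\lambda_S$. The zero set is therefore
\[
\mathcal{C}\times(\mX-\bar\lambda_S),\qquad
\mathcal{C}=\Bigl\{v:\ip{c_S}{v}=\alpha\sum_{i\notin S}|(\nabla v)_i|\Bigr\}.
\]
It is nonempty since $0\in\mathcal{C}$. For each $\lambda\in\mX$, the pair $(v^\infty,\lambda-\bar\lambda_S)$ is a zero. This gives (i).

For (ii), suppose that no such $\lambda^\circ$ exists. Consider the subspace $E=\{\nabla^*g:g_S=0\}$, which contains $c_S$. The convex set
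\[
\{\nabla^*g:\ g_S=0,\ |g_i|<\alpha\text{ for }i\notin S\}
\]
is nonempty and open in $E$, and it does not contain $c_S$. Separation in $E$ gives $e\in E\setminus\{0\}$ with
\begin{equation}\label{eq:sep}
\ip{c_S}{e}\ge\alpha\sum_{i\notin S}|(\nabla e)_i|.
\end{equation}
Write $e=\nabla^*g$ with $g_S=0$. Since $\ip{\nabla e}{g}=\|e\|^2>0$, the right-hand side of \eqref{eq:sep} is positive. Since $c_S=\nabla^*h^\infty$ with $h^\infty\in B_{a[S]}$, equality holds in \eqref{eq:sep}. Thus $(se,h^\infty)$ is a zero for every $s>0$, and \eqref{eq:fejer} yields
\[
\|v^\infty-se\|^2\le\|c_S-se\|^2+\|h^\infty\|^2.
\]
Expand the squares, divide by $s$ and let $s\to\infty$. We obtain
\[
\ip{\nabla v^\infty}{g}=\ip{v^\infty}{e}\ge\ip{c_S}{e}>0.
\]
As $g_S=0$, it follows that $T\neq\emptyset$.
\end{proof}

\subsection{Metric Subregularity of the Relaxed Problem}

The run in Lemma \ref{lem:expose} may be slow. Once $T$ is known, however, the discs outside $S\cup T$ can be dropped. This keeps the multiplier on $T$ and removes the degeneracy.

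\begin{lemma}\label{lem:regular}
Let $\bar x=(\bar v,\bar h)$ be a zero of $\mA[Q,b,a[S]]$. Put
\[
T=\{i\notin S:(\nabla\bar v)_i\ne0\},\qquad F=\Omega\setminus(S\cup T),\qquad \mA'=\mA[Q,b,a[S,T]].
\]
There are an affine subspace $Z\ni\bar x$ and constants $\kappa,\delta>0$ with the following properties.
\begin{itemize}
\item[(i)] Every $x=(v,h)\in Z$ satisfies $Qv=Q\bar v$, $h_T=\bar h_T$ and $(\nabla v)_F=0$. If also $\|x-\bar x\|\le\delta$, then $(\nabla v)_i$ is a positive multiple of $\bar h_i$ for $i\in T$, and $0\in\mA'(x)$.
\item[(ii)] If $y\in\mA'(x)$, $\|x-\bar x\|\le\delta$ and $\|y\|\le\delta$, then $\dist(x,Z)\le\kappa\|y\|$.
\end{itemize}
If $T=\emptyset$, one can take $\delta=\infty$, and $Z$ is the zero set of $\mA'$.
\end{lemma}
\begin{proof}
Let $\pi(p)=\alpha p/|p|$. For $i\in T$ we have $\bar h_i=\pi((\nabla\bar v)_i)$. The matrix $W_i=\pi'((\nabla\bar v)_i)$ is symmetric and positive semidefinite, with kernel $\mathbb{R}\bar h_i$. Define
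\[
M(e,g)=\Bigl(Qe+\nabla^*g,\ \ g_S,\ \ (\nabla e)_F,\ \ \bigl(g_i-W_i(\nabla e)_i\bigr)_{i\in T}\Bigr),\qquad Z=\bar x+\ker M.
\]
If $(e,g)\in\ker M$, then
\[
0=\ip{e}{Qe+\nabla^*g}=\ip{e}{Qe}+\sum_{i\in T}\ip{(\nabla e)_i}{W_i(\nabla e)_i}.
\]
All terms are nonnegative, so they vanish. Hence $Qe=0$, and for $i\in T$ we have $(\nabla e)_i\in\mathbb{R}\bar h_i$ and $g_i=0$. Together with the equations $M(e,g)=0$, this proves (i) for small $\delta$.

For (ii), let $y=(y_1,y_2)\in\mA'(v,h)$ and put $p=\nabla v+y_2$, so that $p\in\mN_{a[S,T]}(h)$. Then $h_S=0$ and $p_F=0$. For small $\delta$ and $i\in T$ we have $p_i\ne0$, and hence $h_i=\pi(p_i)$. Let $\tilde x=(\tilde v,\tilde h)$ be the projection of $x=(v,h)$ onto $Z$. It lies within $\delta$ of $\bar x$, so $\tilde h_i=\pi((\nabla\tilde v)_i)$ on $T$ by (i).

The first three components of $M(x-\tilde x)$ are $y_1$, $0$ and $-(y_2)_F$. For the last one, continuous differentiability of $\pi$ gives
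\[
\bigl|h_i-\tilde h_i-W_i\bigl(p_i-(\nabla\tilde v)_i\bigr)\bigr|\le\omega(\delta)\,|p_i-(\nabla\tilde v)_i|,\qquad i\in T,
\]
where $\omega(\delta)\to0$ as $\delta\to0$. Consequently
\[
\|M(x-\tilde x)\|\le C\|y\|+C\omega(\delta)\|x-\tilde x\|
\]
with $C$ independent of small $\delta$. Since $x-\tilde x\perp\ker M$, the left-hand side is at least a fixed positive multiple of $\|x-\tilde x\|$. This proves (ii) for small $\delta$. If $T=\emptyset$, no smallness was used.
\end{proof}

\subsection{The Algorithm}

As in \cite[Algorithm 3]{Sun}, the equation $G=0$ is treated by semismooth Newton steps. The Newton matrix at $v'$ is
\[
V=Q+\sigma^{-1}I+\sigma\nabla^*J\nabla,
\]
where $J$ is block diagonal. With $w=h+\sigma\nabla v'$, its block $J_i$ is $0$ if $a_i=0$, is $I$ if $|w_i|<a_i$, and is $(a_i/|w_i|)(I-w_iw_i^T/|w_i|^2)$ otherwise. Thus
\begin{equation}\label{eq:V}
\sigma^{-1}I\preceq V\preceq\Lambda I,\qquad\Lambda=\|Q\|+\sigma^{-1}+\sigma\|\nabla\|^2.
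\end{equation}

Fix any starting point $x^{\rm in}\in X\times Y$ and any $\hat\sigma>0$. Fix thresholds $\tau_k\in(0,1)$ such that
\begin{equation}\label{eq:tau}
\tau_k\to0\quad\text{and}\quad k^\gamma\tau_k\to\infty\ \text{ for every }\gamma>0,
\end{equation}
for example $\tau_k=\exp(-\sqrt{\log k})$. For a budget $k\ge2$ we use two procedures. Both update $h$ as in \eqref{eq:step} and return the last iterate.
\begin{itemize}
\item $\Detect(Q,b,a;x)$ makes $\lceil\sqrt k\,\rceil$ proximal ALM steps from $x$ with penalty $\hat\sigma$. Each subproblem is solved by Newton steps with Armijo backtracking, started at the current $v$, until $\|G\|\le1/k$.
\item $\Refine_j(Q,b,a;x)$ makes $\max(k-2j,0)$ proximal ALM steps from $x$ with penalties $\sigma_0,\sigma_1,\dots$. Each subproblem receives a single full Newton step $v^+=v-V^{-1}G(v)$.
\end{itemize}
The penalties in $\Refine_j$ follow one of two rules:
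\[
\text{(A)}\quad\sigma_l=\sigma\ \text{ for a fixed }\sigma\ge\hat\sigma;\qquad\qquad
\text{(B)}\quad\sigma_0=1/\tau_k,\quad\sigma_{l+1}=\sigma_l^{1.1}.
\]

\begin{algo}[ALM with facial reduction, budget $k$]\label{alg}\
\begin{description}
\item[Step 1.] Compute $(v,h)=\Detect(H,f,a[\emptyset];x^{\rm in})$ and $T=\{i:|(\nabla v)_i|>\tau_k\}$. Compute $(u,h)=\Refine_0(H,f,a[\emptyset,T];(v,h))$. Set $\lambda=h_T$, $S=T$ and $j=1$.
\item[Step 2.] Set $c=f-Hu-\nabla^*\lambda$. Compute $(v,h)=\Detect(0,c,a[S];(c,0))$ and $T=\{i\notin S:|(\nabla v)_i|>\tau_k\}$. If $T=\emptyset$, go to Step 4.
\item[Step 3.] Compute $(v,h)=\Refine_j(0,c,a[S,T];(v,h))$. Replace $\lambda$ by $\lambda+h_T$, $S$ by $S\cup T$ and $j$ by $j+1$. Go to Step 2.
\item[Step 4.] Compute $(v,h)=\Detect(0,c,(1-\tau_k)a[S];(0,0))$ and then $(v,h)=\Refine_j(0,c,a[S,\emptyset];(0,h))$. Output $u^k=u$ and $\lambda^k=\lambda+h$.
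\end{description}
\end{algo}

The algorithm terminates for every $k$, because Step 3 enlarges $S$. It stores a fixed number of vectors and requires no constants that depend on the solution.

\section{Convergence of the Newton Iterations and of the Augmented Lagrangian Method}\label{sec:conv}

\subsection{Convergence of the Semismooth Newton Iterations}

We first record the standard global estimate needed for $\Detect$.

\begin{lemma}\label{lem:armijo}
With an Armijo parameter in $(0,1/2)$, the damped Newton method started at $v$ reaches $\|G\|\le\eta$ in at most $C\log(2+\|G(v)\|/\eta)$ steps. The constant $C$ depends only on $\sigma\Lambda$ and the line search parameters.
\end{lemma}
\begin{proof}
The function $\Phi$ is $\sigma^{-1}$-strongly convex and $G$ is $\Lambda$-Lipschitz. Hence
\[
\|G\|^2/(2\Lambda)\le\Phi-\min\Phi\le\sigma\|G\|^2/2.
\]
By \eqref{eq:V}, the direction $s=-V^{-1}G$ satisfies $-\ip{G}{s}\ge\max(\|s\|^2/\sigma,\|G\|^2/\Lambda)$. Therefore $\Phi(v'+ts)-\Phi(v')\le t(1-t\sigma\Lambda/2)\ip{G}{s}$, and every $t\le1/(\sigma\Lambda)$ passes the Armijo test. Each step thus removes a fixed fraction of $\Phi-\min\Phi$.
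\end{proof}

For the next two lemmas we work in the setting of Lemma \ref{lem:regular}. We write $d(x)=\dist(x,Z)$ and $\theta(\sigma)=\kappa/\sqrt{\kappa^2+\sigma^2}$.

\begin{lemma}\label{lem:one}
There are $\rho,C_0>0$ such that the following holds. Let $\sigma\ge\hat\sigma$, $\|\tilde b-b\|\le\eps$, $\|x-\bar x\|\le\rho$ and $\sigma^2(d(x)+\eps)\le\rho$. Let $x^+$ result from $x$ by one proximal ALM step with a single Newton step, for the data $(Q,\tilde b,a[S,T])$. Then
\begin{equation}\label{eq:one}
d(x^+)\le\theta(\sigma)d(x)+r,\qquad\|x^+-x\|\le d(x)+r,\qquad r=\sigma\eps+C_0\sigma^7(d(x)+\eps)^2.
\end{equation}
If $T=\emptyset$, the two conditions involving $\rho$ are unnecessary.
\end{lemma}
\begin{proof}
Below, $C$ denotes constants independent of $x$, $\eps$ and $\sigma\ge\hat\sigma$. Let $\hat x=R_bx$ be the exact step for $\mA'$, and let $(\tilde v,\tilde h)$ be the projection of $x=(v,h)$ onto $Z$. For small $\rho$ this projection is a zero of $\mA'$. By \eqref{eq:fejer},
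\[
d(\hat x)^2+\|\hat x-x\|^2\le d(x)^2\qquad\text{and}\qquad\|\hat x-\bar x\|\le\rho.
\]
Since $(x-\hat x)/\sigma\in\mA'(\hat x)$, Lemma \ref{lem:regular}(ii) gives $d(\hat x)\le\kappa\|x-\hat x\|/\sigma$. Hence $d(\hat x)\le\theta(\sigma)d(x)$ and $\|\hat x-x\|\le d(x)$. It remains to show that $\|x^+-\hat x\|\le r$.

We have $\tilde h=\mP_{a[S,T]}(\tilde h+\sigma\nabla\tilde v)$ and $Q\tilde v-b+\nabla^*\tilde h=0$. As the projection is nonexpansive, $\|G(v)\|\le C\sigma(d(x)+\eps)$. By \eqref{eq:V},
\[
\|v^+-v\|\le C\sigma^2(d(x)+\eps)\le C\rho.
\]
For $v'$ on the segment $[v,v^+]$ and $i\in T$, it follows that
\[
\ip{h_i+\sigma(\nabla v')_i}{\bar h_i/\alpha}\ge\alpha-\rho+\sigma\bigl(|(\nabla\bar v)_i|-C\rho\bigr)>\alpha
\]
if $\rho$ is small, uniformly in $\sigma\ge\hat\sigma$. Along this segment the projection therefore acts as $\pi$ on the pixels of $T$, and it is linear on all other pixels. The second derivative of $\pi$ is bounded outside the disc of radius $\alpha$, and $V=G'(v)$. Taylor's formula gives
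\[
\|G(v^+)\|\le C\sigma^2\|v^+-v\|^2\le C_0\sigma^6(d(x)+\eps)^2.
\]
Now apply \eqref{eq:perturb}. If $T=\emptyset$, then Lemma \ref{lem:regular} holds globally and $G$ is affine, so $G(v^+)=0$.
\end{proof}

\subsection{Convergence of the Augmented Lagrangian Method}

From now on, asymptotic notation refers to $k\to\infty$.

\begin{lemma}\label{lem:refine}
Fix $j$ and put $L=k-2j$. Let $x^0,\dots,x^L$ be the iterates of $\Refine_j(Q,b_k,a[S,T];x^0)$, where $\|b_k-b\|\le\eps_k$. Suppose that $\|x^0-\bar x\|=O(k^{-\gamma})$ for some $\gamma>0$. If $T=\emptyset$, suppose only that $d(x^0)=O(k^{-\gamma})$.
\begin{itemize}
\item[(i)] Under rule (A), if $\theta(\sigma)\le\theta<1$ and $\limsup\eps_k^{1/k}\le\theta$, then $\limsup d(x^L)^{1/k}\le\theta$.
\item[(ii)] Under rule (B), if $\eps_k\le\sigma_{L-1}^{-10}$ for large $k$, then $d(x^L)\le\sigma_L^{-8}$ for large $k$.
\end{itemize}
In both cases $\|x^L-x^0\|=o(\tau_k)$.
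\end{lemma}
\begin{proof}
Write $d_l=d(x^l)$, and let $r_l$ be the corresponding remainder in \eqref{eq:one}.

(i) Fix $\theta'\in(\theta,1)$. If $d_l+\eps_k$ is below a fixed small constant, then $r_l\le(\theta'-\theta)d_l+(\sigma+1)\eps_k$. Suppose that this and the hypotheses of Lemma \ref{lem:one} hold at all indices before $l$. Then
\[
d_l\le(\theta')^ld_0+\frac{(\sigma+1)\eps_k}{1-\theta'},\qquad\|x^l-x^0\|\le C(d_0+k\eps_k),
\]
with $C$ independent of $k$ and $l$. For large $k$, these bounds imply the same hypotheses at index $l$. By induction they hold up to $l=L$. We have $d_0+k\eps_k=o(\tau_k)$ by \eqref{eq:tau}, and letting $\theta'\downarrow\theta$ proves the claim.

(ii) For large $k$, \eqref{eq:tau} gives $\sigma_0\ge\hat\sigma$ and $d_0\le\tau_k^8=\sigma_0^{-8}$. Suppose that $l<L$, that $d_l\le\sigma_l^{-8}$ and that Lemma \ref{lem:one} applies. Since $\eps_k\le\sigma_l^{-10}$, we have $r_l\le(1+4C_0)\sigma_l^{-9}$. For large $k$, uniformly in $l$,
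\[
d_{l+1}\le(\kappa+1+4C_0)\sigma_l^{-9}\le\sigma_l^{-8.8}=\sigma_{l+1}^{-8},\qquad\|x^{l+1}-x^l\|\le2\sigma_l^{-8}.
\]
The step lengths sum to $O(\tau_k^8)$, and $d_l\le\sigma_l^{-8}$ implies $\sigma_l^2(d_l+\eps_k)\le2\tau_k^6$. So Lemma \ref{lem:one} applies at every step, and the induction closes.
\end{proof}

We can now prove the main result. Put
\[
\Err_k=\dist(u^k,\mU)+\dist(\lambda^k,\mX).
\]

\begin{theorem}\label{thm:main}
Consider \eqref{eq:P} with arbitrary $K$, $z$, $\mu\ge0$ and $\alpha>0$. There are an integer $0\le\nu\le|\Omega|$ and a constant $\kappa>0$, depending only on the problem, $x^{\rm in}$ and $\hat\sigma$, such that Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(i)] It makes at most $(\nu+2)k+O(\sqrt k\log k)$ Newton steps in total.
\item[(ii)] Under rule (A), for every fixed $\sigma\ge\hat\sigma$,
\[
\limsup_{k\to\infty}\,(\Err_k)^{1/k}\le\frac{\kappa}{\sqrt{\kappa^2+\sigma^2}}<1.
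\]
All Newton matrices have their spectrum in $[\sigma^{-1},\,\|H\|+\hat\sigma^{-1}+\sigma\|\nabla\|^2]$.
\item[(iii)] Under rule (B), $\Err_k\le\exp(-1.1^k)$ for all sufficiently large $k$.
\end{itemize}
If $\mU=\{\bar u\}$, then $\nu$ is at most the number of pixels $i$ such that $(\nabla\bar u)_i=0$ and $|\lambda_i|=\alpha$ for all $\lambda\in\mX$. In particular, $\nu=0$ under \eqref{eq:SC}.
\end{theorem}

\begin{proof}
\emph{The ideal run.} We first define objects that do not depend on $k$. Let $S_0=\emptyset$. Let $\bar x_0=(\bar v_0,\bar h_0)$ be the limit of exact proximal ALM with penalty $\hat\sigma$ for $\mA[H,f,a[\emptyset]]$, started at $x^{\rm in}$. Given $S_j$ and $\bar x_j=(\bar v_j,\bar h_j)$, put
\[
T_j=\{i\notin S_j:(\nabla\bar v_j)_i\neq0\},\qquad S_{j+1}=S_j\cup T_j.
\]
The set $S_1$ is settled by \eqref{eq:kkt}, since $\bar v_0\in\mU$. For $j\ge1$, let $\bar x_j$ be the limit in Lemma \ref{lem:expose} for $S=S_j$ and penalty $\hat\sigma$. Then $S_{j+1}$ is settled. For every $j\ge0$, the field $\bar h_j$ agrees with $\bar\lambda$ on $T_j$.

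Let $\nu+1$ be the first index $j\ge1$ with $T_j=\emptyset$. The sets $T_1,\dots,T_\nu$ are nonempty and disjoint. On them $\nabla\bar v_0$ vanishes and every $\lambda\in\mX$ has modulus $\alpha$. This proves the bounds on $\nu$. Apply Lemma \ref{lem:regular} at $\bar x_0,\dots,\bar x_{\nu+1}$ to obtain affine spaces $Z_0,\dots,Z_{\nu+1}$. Let $\kappa$ be the largest of the moduli, and put $\theta=\kappa/\sqrt{\kappa^2+\sigma^2}$.

\emph{The induction hypothesis.} Let $e_j$ be the distance from the output of $\Refine_j$ to $Z_j$. We show by induction on $j=0,\dots,\nu+1$ that, for large $k$, the algorithm works with $S=S_j$ and finds $T=T_j$ in round $j$, and that
\begin{equation}\label{eq:ind}
\limsup_k e_j^{1/k}\le\theta\ \text{ under (A)},\qquad e_j\le\sigma_{k-2j}^{-8}\ \text{ under (B)}.
\end{equation}

In round $0$ the data are exact, and we take $\eps_k=0$. Let $j\ge1$ and assume the claim for the earlier rounds. By Lemma \ref{lem:regular}(i), $Hv$ is constant on $Z_0$, and $h_{T_m}=\bar\lambda_{T_m}$ on $Z_m$. At the start of round $j$ we therefore have
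\begin{equation}\label{eq:data}
\|\lambda-\bar\lambda_{S_j}\|+\|c-c_{S_j}\|\le\eps_k:=C\max_{m<j}e_m.
\end{equation}
Under (A), this gives $\limsup\eps_k^{1/k}\le\theta$. Under (B), with $L=k-2j$, it gives $\eps_k\le C\sigma_{L+2}^{-8}\le\sigma_{L-1}^{-10}$ for large $k$, because $8\cdot1.1^3>10$. So $\eps_k$ satisfies the hypothesis of Lemma \ref{lem:refine}. In particular, it decays at least exponentially.

\emph{Detection.} By \eqref{eq:perturb} and nonexpansiveness, every iterate of $\Detect$ in Step 1 or Step 2 differs from the corresponding ideal iterate by at most
\begin{equation}\label{eq:track}
\eps_k+\lceil\sqrt k\,\rceil\,\hat\sigma\,(\eps_k+1/k)=O(k^{-1/2}).
\end{equation}
By Lemma \ref{lem:ppa}, the output is within $O(k^{-\gamma})$ of $\bar x_j$ for some $\gamma>0$. By \eqref{eq:tau}, the threshold test returns $T_j$ for large $k$. If $j\le\nu$, Lemma \ref{lem:refine} now proves \eqref{eq:ind}.

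\emph{The last round.} For $j=\nu+1$, the algorithm enters Step 4 with $S=S_{\nu+1}$. Let $\lambda^\circ$ be given by Lemma \ref{lem:expose}(ii). For large $k$, the point $(0,\lambda^\circ-\bar\lambda_S)$, which does not depend on $k$, is a zero of $\mA[0,c_S,(1-\tau_k)a[S]]$. Let $(v^l,h^l)$ be the exact iterates for this operator, started at $(0,0)$. For $l=\lceil\sqrt k\,\rceil$, the first claim of Lemma \ref{lem:ppa} gives
\[
\|\nabla^*h^l-c_S\|=\|v^l-v^{l-1}\|/\hat\sigma=O(k^{-1/4}).
\]
The bound \eqref{eq:track} holds for this run too. Hence the field $h$ returned by $\Detect$ satisfies
\[
h_S=0,\qquad|h_i|\le(1-\tau_k)\alpha\ \text{ for all }i,\qquad\|\nabla^*h-c_S\|=O(k^{-1/4}).
\]
Since
\[
Z_{\nu+1}=\{(v,g):\ \nabla v=0\text{ off }S,\ \ g_S=0,\ \ \nabla^*g=c_S\},
\]
the point $(0,h)$ lies within $O(k^{-1/4})$ of $Z_{\nu+1}$. Lemma \ref{lem:refine} with $T=\emptyset$ proves \eqref{eq:ind} for $j=\nu+1$ and completes the induction.

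\emph{The error of the output.} Let $(\tilde v,\tilde h)$ be the projection of the output of $\Refine_{\nu+1}$ onto $Z_{\nu+1}$. By the last claim of Lemma \ref{lem:refine} and \eqref{eq:ind}, $\tilde h$ is within $o(\tau_k)$ of the field $h$ above. Thus $|\tilde h_i|<\alpha$ for all $i$ when $k$ is large, and $\bar\lambda_S+\tilde h\in\mX$ by \eqref{eq:X}. With \eqref{eq:data}, this gives $\dist(\lambda^k,\mX)\le\eps_k+e_{\nu+1}$.

Similarly, let $\tilde u$ be the first component of the projection of the output of $\Refine_0$ onto $Z_0$. This projection tends to $\bar x_0$. By Lemma \ref{lem:regular}(i), $(\tilde u,\bar h_0)$ solves \eqref{eq:kkt} for large $k$. Hence $\dist(u^k,\mU)\le e_0$.

Altogether $\Err_k\le C\max_{j\le\nu+1}e_j$. Under (A), \eqref{eq:ind} and \eqref{eq:V} give (ii). Under (B),
\[
\Err_k\le C\exp\bigl(-8\log(1/\tau_k)\,1.1^{k-2\nu-2}\bigr),
\]
which gives (iii) because $\tau_k\to0$.

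\emph{The number of Newton steps.} For large $k$ there are $\nu+2$ calls of $\Refine$, each with at most $k$ Newton steps. There are $\nu+3$ calls of $\Detect$. Their iterates are bounded uniformly in $k$ by \eqref{eq:fejer} and \eqref{eq:track}. By Lemma \ref{lem:armijo}, each of their subproblems takes $O(\log k)$ Newton steps. This proves (i).
\end{proof}

The budget need not be chosen in advance.

\begin{corollary}
Run Algorithm \ref{alg} with $k=2,4,8,\dots$ and keep the latest output. For every instance of \eqref{eq:P}, as $\eps\to0$, the error is at most $\eps$ after $O(\log(1/\eps))$ Newton steps under rule (A), and after $O(\log\log(1/\eps))$ Newton steps under rule (B).
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(i), the runs with budget at most $k$ take $O(k)$ Newton steps together. Now apply (ii) or (iii).
\end{proof}

\section{An Example with Sublinear Convergence of the Unmodified Method}\label{sec:ex}

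Condition \eqref{eq:SC} cannot simply be deleted from \cite[Theorem 5]{Sun}. The following instance realizes the familiar tangency of a disc and a line.

\begin{proposition}
On the $2\times2$ grid, let $K=I$, $\mu=0$, $\alpha=1$ and
\[
(z_{11},z_{21},z_{12},z_{22})=(-4,3,1,0)/\sqrt8.
\]
Run the ALM of \cite{Sun} from $\lambda^0=0$, with exact subproblem solves and nondecreasing penalties $\sigma_l>0$. Then there is $C>0$ such that
\[
\dist(\lambda^l,\mX)\ge C(\sigma_0+\dots+\sigma_{l-1})^{-1/2}\quad\text{for all }l\ge1.
\]
\end{proposition}
\begin{proof}
The method is the proximal point algorithm for $\frac12\|\nabla^*\lambda-z\|^2$ over $B_1$ \cite{Roc2}. Components of $\lambda$ that are paired with identically vanishing differences remain zero. For the other four we use orthonormal affine coordinates $(s,x,m,y)$:
\[
\lambda_{11}=\tfrac1{\sqrt2}(s+x,\ s-x),\qquad
\lambda_{21}=\tfrac1{\sqrt2}(0,\ m+y-\tfrac12),\qquad
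\lambda_{12}=\tfrac1{\sqrt2}(m-y+\tfrac12,\ 0).
\]
The objective becomes
\[
(s-1)^2+m^2+\tfrac12(s-1-m)^2+\tfrac12(x-y)^2,
\]
and $|\lambda_{11}|\le1$ becomes $s^2+x^2\le1$. Every dual solution has coordinates $(1,0,0,0)$. The starting point is $(0,0,0,\frac12)$.

Ignore the constraints on $\lambda_{21}$ and $\lambda_{12}$ for the moment. A step with penalty $\sigma$ then satisfies
\begin{align*}
(1+t)s_+&=s+\sigma\bigl(3(1-s_+)+m_+\bigr),&(1+3\sigma)m_+&=m-\sigma(1-s_+),\\
(1+t+\sigma)x_+-\sigma y_+&=x,&(1+\sigma)y_+-\sigma x_+&=y,
\end{align*}
for some $t\ge0$ with $t(1-s_+^2-x_+^2)=0$. Since $0\le1-s_+\le2$, the range $m\in[-\frac23,0]$ is preserved. The matrix of the last two equations has a nonnegative inverse with row sums at most one, so $x,y\in[0,\frac12]$ is preserved too. Hence $|\lambda_{21}|,|\lambda_{12}|\le7/(6\sqrt2)<1$, and the ignored constraints are inactive.

The sum $w=x+y$ satisfies $w=w_++tx_+$, so it stays positive and does not increase. Since the iterates converge, eventually $s_+\ge\frac12$. If then $t>0$, we have $1-s_+\le1-s_+^2=x_+^2$. The first equation, with $s\le1$ and $m_+\le0$, gives $ts_+\le(1+3\sigma)x_+^2$. Therefore, eventually,
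\[
w-w_+\le2(1+3\sigma)w_+^3,\qquad\text{and so}\qquad w_+^{-2}-w^{-2}\le4(1+3\sigma).
\]
Sum over the steps and use $\dist(\lambda,\mX)\ge w/\sqrt2$.
\end{proof}

With bounded penalties, the unmodified method thus needs at least a constant times $\eps^{-2}$ outer iterations on this image. Algorithm \ref{alg} has $\nu=1$ here and needs $O(\log(1/\eps))$ Newton steps.

\section{Discussion and Conclusions}\label{sec:end}

We have shown that neither strict complementarity nor strong convexity is needed for linear convergence at a fixed penalty, once ALM is also used to determine the degenerate part of the multiplier. The proof of Theorem \ref{thm:main} uses only the linearity of $\nabla$ and the fact that each block carries a Euclidean norm. It therefore applies unchanged to any linear operator and any block sizes, for example to color TV with the Frobenius norm, three-dimensional TV and convex clustering.

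The result has limitations. The rates are R-rates for the distance to the solution sets, and we do not claim that the multipliers obtained with different budgets converge to a single point. As in \cite{Sun}, the rates are asymptotic and the constants depend on the instance. In particular, we do not bound the budget at which the threshold tests become correct, and it may be large. We have not tested the method numerically. Estimating this budget, and reusing the detected sets between runs, are the natural next questions.

\end{document}
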